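# Measures of complete dependence with several independent sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how strongly one continuous random variable can depend on each of several independent sources. For Trutschnig's measure $\zeta_1$, we prove that the squares of the individual values sum to at most one. The best constant becomes $9/(4\pi)$ as the largest value tends to zero, and it is $9\pi^2/64$ for pairwise independent sources. For two independent sources, we determine the convex hull of the attainable pairs, and the attainable set itself outside an explicit triangle. In particular, the largest sum is $101/80$. For the Dette–Siburg–Stoimenov measure, we show that the deficits from one caused by omitting single sources sum to at least $\frac32(1-\delta^{1/3})$, where $\delta$ is the largest deficit. The constant $3/2$ is optimal.

**Mathematics Subject Classification (2020).** 62H20, 62H05, 60E15

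**Keywords.** Bessel inequality, complete dependence, copula, rearrangement, Sobolev distance

## 1. Introduction

The dependence between two continuous random variables is described by their copula, and the partial derivatives of the copula are conditional distribution functions. Sobolev distances between copulas therefore lead to measures that recognize when one variable is a function of the other. Three such measures are $\zeta_1$ of Trutschnig [15], $\omega$ of Siburg and Stoimenov [13], and $r$ of Dette, Siburg and Stoimenov [4]. The last is also the limit of Chatterjee's rank correlation [2], and it extends to vectors of sources [1].

Saekow and Tasena [11] proved that empirical Bernstein copulas estimate all three measures consistently. They then estimated the dependence of dust density on temperature and on humidity. The values were well below one, and the authors attributed this to the presence of more than one source. This explanation raises a quantitative question. *How far from one must these measures be when there are several sources?* Identical sources impose no restriction, so we study independent ones.

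For $r$, the Hoeffding decomposition used by Gamboa, Klein and Lagnoux [5] gives

$$\sum_{i=1}^d r(Y|X_i)\le 1\le\sum_{i=1}^d\bigl(1-r(Y|X_{-i})\bigr),\tag{1.1}$$

where $X_{-i}$ consists of all sources except $X_i$. These are the best general bounds that we know of in the literature. The measure $\zeta_1$ comes from an $L^1$-distance and has no such decomposition, and we have found no corresponding result for it.

The closest work concerns a single event instead of a continuous target. He, Sandomirskiy and Tamuz [8] describe how informative independent signals can be about an event, building on Lorentz [10]. The $2/\pi$ theorem of Khot, Kindler, Mossel and O'Donnell [9] treats an event that depends weakly on each of many fair bits. A continuous target produces a nested family of events, and the nesting matters. With two sources, the events that are optimal at different levels need not fit together.

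In this work, we prove the Bessel-type inequality

$$\sum_{i=1}^d\zeta_1(Y|X_i)^2\le1$$

for any number of mutually independent sources. We also find the best constants for weak sources and for pairwise independent sources. For two independent sources, we find all sharp linear inequalities, including

$$\zeta_1(Y|X_1)+\zeta_1(Y|X_2)\le\frac{101}{80}.$$

They determine the attainable set exactly when the smaller value is at most $19/40$. We do not determine it in the remaining triangle. Finally, we show that the constant $1$ in the second inequality of (1.1) improves to $3/2$ in the limit of small summands. No smoothness, monotonicity or symmetry of the model is assumed.

Section 2 fixes the notation and states two known results. Section 3 contains the inequalities and their proofs. Section 4 gives exact examples and returns to the data in [11].

## 2. Basic concepts and terminologies

Write $\mathbb I=[0,1]$, and write $|A|$ for the Lebesgue measure of $A$. A random variable is called continuous if its distribution function is continuous. Throughout, the *target* $Y$ is continuous with distribution function $F$, and $V=F(Y)$. For a random vector $X$, let

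$$\zeta_1(Y|X)=3\int_{\mathbb I}\mathbb E\bigl|\mathbb P(V\le v\mid X)-v\bigr|\,dv,\qquad r(Y|X)=6\int_{\mathbb I}\operatorname{Var}\mathbb P(V\le v\mid X)\,dv.$$

For a continuous random variable $X$, the conditional probability is given by $\partial_uC_{X,Y}$, so these are the measures used in [11]. In that case,

$$\omega(X,Y)^2=\tfrac12\bigl(r(Y|X)+r(X|Y)\bigr).$$

Both $\zeta_1$ and $r$ take values in $\mathbb I$, and they equal one exactly when $Y$ is a.s. a function of $X$. By Jensen's inequality, they do not decrease when $\sigma(X)$ is enlarged. They do not change when a variable independent of $(X,Y)$ is adjoined to $X$.

The *sources* $X_1,\dots,X_d$ are continuous and, except in Theorem 3.10, mutually independent. Finite-valued sources may be used in examples, since they can be coded by integers and made continuous by adding independent uniform noise. The target need not be a function of the sources. Put

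$$z_i=\zeta_1(Y|X_i),\qquad T_i=1-r(Y|X_{-i}).$$

A vector $z=(z_1,\dots,z_d)$ arising from mutually independent sources is called *attainable*.

If $z$ is attainable and $0\le z'\le z$ coordinatewise, then $z'$ is attainable. Indeed, replacing $X_i$ by an independent copy with probability $1-\theta$ multiplies $z_i$ by $\theta$ and leaves the other coordinates unchanged.

Let $U=(U_1,\dots,U_d)$ be uniform on $(0,1)^d$. A *monotone model* is a Borel function $f:(0,1)^d\to\mathbb I$ that is nondecreasing in each variable and for which $f(U)$ is uniform. Its sources are the $U_i$ and its target is $f(U)$.

We will use the following two results.

**Theorem 2.1.** [7] *Let $q,q^*:\mathbb I\to\mathbb I$ be measurable, with $q^*$ nonincreasing. Suppose that $\int_Eq\le\int_0^{|E|}q^*$ for every Borel set $E$, with equality for $E=\mathbb I$. Then $\int\psi(q)\le\int\psi(q^*)$ for every continuous convex function $\psi$.*

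**Theorem 2.2.** [6] *Let $S=\sum_i\xi_i$ be a finite sum of independent centered variables, with variance $\sigma^2>0$. Then $S$ can be coupled with a standard normal variable $Z$ so that $\mathbb E|S-\sigma Z|\le\sigma^{-2}\sum_i\mathbb E|\xi_i|^3$.*

## 3. Sharp bounds for several sources

We first reduce to monotone models. The tool is the classical operation of sorting one variable at a time; see [3, 10].

**Lemma 3.1.** *For any independent sources and any target, there is a monotone model $f$ such that*

$$\zeta_1(f(U)|U_S)\ge\zeta_1(Y|X_S)\quad\text{and}\quad r(f(U)|U_S)\ge r(Y|X_S)$$

*for all $S\subseteq\{1,\dots,d\}$.*

**Proof.** We may take the sources to be uniform. By the conditional quantile transform, we may also take $V$ to be a function of the sources and one more independent uniform variable $W$. Code $(X_1,W)$ by a single uniform variable $U_1$, and let $U_i=X_i$ for $i>1$. This decreases none of the measures, and now $V=f(U)$ for a Borel function $f$.

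Fix $i$, and let $p_v(u_{-i})=|\{u_i:f(u)\le v\}|$. Replace $f$, on each line in direction $i$, by its quantile function. The new function $f^*$ satisfies

$$\{f^*\le v\}=\{u_i\le p_v(u_{-i})\}.$$

Thus $f^*(U)$ is uniform, and its conditional distribution given $U_S$ is that of $f(U)$ whenever $i\notin S$.

Suppose that $i\in S$, and condition on $U_{S\setminus\{i\}}$. Let $q(u_i)$ and $q^*(u_i)$ be the conditional probabilities of $\{f\le v\}$ and $\{f^*\le v\}$ given $U_i=u_i$ as well. Then

$$\int_Eq\le\mathbb E\bigl[\min(|E|,p_v)\mid U_{S\setminus\{i\}}\bigr]=\int_0^{|E|}q^*,$$

with equality for $E=\mathbb I$. Theorem 2.1 with $\psi(t)=|t-v|$ and $\psi(t)=(t-v)^2$ shows that neither measure decreases.

If $f$ is nondecreasing in another variable $u_j$, then $p_v$ is nonincreasing in $u_j$, so $f^*$ is nondecreasing in $u_j$. Sorting for $i=1,\dots,d$ therefore produces a monotone model. □

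The inequality in the next lemma is known. It is the comparison, found in Siburg [12], between $\zeta_1$ and the rearranged Spearman correlation of [14]. We include its short proof.

**Lemma 3.2.** *In a monotone model, $\operatorname{Cov}(U_i,1_{\{V>v\}})\ge0$ for every $v$, and*

$$z_i\le12\operatorname{Cov}(U_i,V)=T_i.$$

**Proof.** Let $p_v=\mathbb P(V\le v\mid U_{-i})$. The events $\{V>v\}$ and $\{U_i>p_v\}$ agree a.s., so

$$\operatorname{Cov}(U_i,1_{\{V>v\}})=\tfrac12\mathbb E\,p_v(1-p_v)=\tfrac12\bigl(v(1-v)-\operatorname{Var}p_v\bigr).$$

This is nonnegative, and its integral is $T_i/12$.

Let $C$ be the copula of $(U_i,V)$. The function $\psi(u)=C(u,v)-uv$ is concave and vanishes at $0$ and $1$. Hence $\int|\psi'|=2\max\psi\le4\int\psi$. Integrating in $v$ gives

$$z_i\le12\iint\bigl(C(u,v)-uv\bigr)\,du\,dv=12\operatorname{Cov}(U_i,V).\qquad\square$$

**Theorem 3.3.** *For mutually independent sources,*

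$$\sum_{i=1}^d\zeta_1(Y|X_i)^2\le1.$$

*Equality holds if and only if $Y$ is a.s. a function of one of the sources.*

**Proof.** Take the model of Lemma 3.1, and let $\rho_i=12\operatorname{Cov}(U_i,f(U))$. The two lemmas give $z_i\le\rho_i$. The variables $\sqrt{12}(U_i-\frac12)$ are orthonormal, so Bessel's inequality gives $\sum\rho_i^2\le1$.

If $\sum z_i^2=1$, then $z=\rho$ and $f(U)-\frac12=\sum\rho_i(U_i-\frac12)$ a.s. Comparing essential suprema gives $\sum\rho_i=1$. Since also $\sum\rho_i^2=1$, some $z_i$ equals one. The converse is immediate. □

Next, we consider two sources. Fix $\lambda\in(0,1]$ and a monotone model $f(x,y)$, and let $A_v=\{f\le v\}$. These sets are nested, $|A_v|=v$, and each $A_v$ contains all points below and to the left of any of its points. Since $\mathbb P(V\le v\mid U_1=x)$ is the height of $A_v$ above $x$,

$$\mathbb E\bigl|\mathbb P(V\le v\mid U_1)-v\bigr|=2\,|A_v\cap\{y>v\}|,$$

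and similarly for $U_2$. Thus

$$\lambda z_1+z_2=1+6\int_{\mathbb I}\gamma,\qquad\gamma(v)=\lambda|A_v\cap\{y>v\}|+|A_v\cap\{x>v\}|-v(1-v).\tag{3.1}$$

Define

$$e(v)=|A_v\cap(v,1)^2|,\qquad w(v)=|(0,v)^2\setminus A_v|.$$

These functions are continuous and vanish at $0$ and $1$. By monotonicity, at least one of them vanishes at each $v$. The reflected model $\tilde f(x,y)=1-f(1-x,1-y)$ satisfies

$$\tilde\gamma(v)=\gamma(1-v),\qquad\tilde e(v)=w(1-v),\qquad\tilde w(v)=e(1-v).$$

For $0<v\le s\le1$, put

$$k(v,h)=\frac{v(h-v)(\lambda-h)}h,\qquad g_s(v)=\max_{v\le h\le s}k(v,h),\qquad G(s)=\int_0^sg_s(v)\,dv.$$

The function $k$ is concave in $h$, and the maximum is attained at

$$h_s(v)=\min\bigl\{s,\max(v,\sqrt{\lambda v})\bigr\}.$$

In particular, $g_1(v)=v(\sqrt\lambda-\sqrt v)_+^2$. For $s\le\lambda$, splitting the integral at $s^2/\lambda$ gives

$$G(s)=\frac{s^2(\lambda-s)}6+\frac{s^5}{30\lambda^2},$$

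while $G(s)=\lambda^3/30$ for $s\ge\lambda$. Consequently,

$$G'(s)=\frac{s(\lambda-s)_+^2(2\lambda+s)}{6\lambda^2}.\tag{3.2}$$

The next lemma shows how the set at level $s$ restricts the sets at earlier levels.

**Lemma 3.4.** *Let $0<v\le s\le1$. If $w(v)=0$ and $e(s)=0$, then $\gamma(v)\le g_s(v)$.*

**Proof.** Let $v\alpha$ and $v\beta$ be the areas of $A_v$ inside $(v,1)\times(0,v)$ and $(0,v)\times(v,1)$, respectively. Write $e=e(v)$. Since $w(v)=0$,

$$\alpha+\beta=1-v-\frac ev,\qquad\gamma(v)=\lambda e-(1-\lambda)v\beta.\tag{3.3}$$

Let $(x,y)\in A_v\cap(v,1)^2$. Monotonicity gives $x\le v+\alpha$ and $y\le v+\beta$. It also gives $\min(x,y)\le s$, because $A_v\subseteq A_s$ and $e(s)=0$. With $c=\min(\alpha,\beta,s-v)$, it follows that

$$e\le\alpha\beta-(\alpha-c)(\beta-c)=c(\alpha+\beta-c).$$

Put $h=v+c\in[v,s]$. By (3.3), the last inequality says that $e\le v(h-v)(1-h)/h$. Since $\beta\ge h-v$,

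$$\gamma(v)\le\lambda\frac{v(h-v)(1-h)}h-(1-\lambda)v(h-v)=k(v,h).\qquad\square$$

**Lemma 3.5.** *Suppose that $e(s)=0$, and that $e(v)>0$ whenever $\frac12<v<s$. Then $\int_0^s\gamma\le G(s)$.*

**Proof.** The set $\{v\in(0,s):e(v)>0\}$ is a countable union of disjoint intervals $(s_0,s_1)$ with $e(s_1)=0$. On each of them $w=0$. Lemma 3.4, together with $g_{s_1}\ge g_{s_0}$ on $(0,s_0)$, gives

$$\int_{s_0}^{s_1}\gamma\le G(s_1)-\int_0^{s_0}g_{s_1}\le G(s_1)-G(s_0).$$

It remains to prove that $\gamma(v)\le G'(v)$ at the other points of $(0,s)$. At such a point, $v\le\frac12$ and $e(v)=0$. Lemma 3.4 for $\tilde f$, with the levels $1-v$ and $1$, gives

$$\gamma(v)\le(1-v)\bigl(\sqrt\lambda-\sqrt{1-v}\bigr)_+^2.$$

We may therefore assume that $\lambda>1-v$. Note that

$$v(\lambda-v)-(1-v)(\lambda-1+v)=(1-2v)(1-\lambda)\ge0\qquad(v\le\tfrac12).\tag{3.4}$$

Also, $(\sqrt\lambda+\sqrt{1-v})^2\ge(1+2^{-1/2})^2\lambda\ge12\lambda/5$. Hence

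$$\gamma(v)\le\frac{(1-v)(\lambda-1+v)^2}{(\sqrt\lambda+\sqrt{1-v})^2}\le\frac{5v^2(\lambda-v)^2}{12\lambda(1-v)}\le\frac{5v^2(\lambda-v)^2}{6\lambda}\le G'(v).$$

The last step follows from (3.2) and $5v\le2+v/\lambda$. □

**Theorem 3.6.** *For $0<\lambda\le1$, the maximum of $\lambda\zeta_1(Y|X_1)+\zeta_1(Y|X_2)$ over all targets and all pairs of independent sources is*

$$H(\lambda)=\begin{cases}1+\dfrac25\lambda^3,&\lambda\le\frac12,\\[2mm]\dfrac34+\dfrac\lambda2+\dfrac1{80\lambda^2},&\lambda\ge\frac12.\end{cases}$$

*In particular, the maximum of the sum is $101/80$.*

**Proof.** By Lemma 3.1, it suffices to consider monotone models. After a reflection if necessary, $w(\frac12)=0$. Let $s$ be the first zero of $e$ in $[\frac12,1]$. Then $w$ vanishes on $[\frac12,s]$, by continuity. Lemma 3.5 applies to $f$ at $s$ and to $\tilde f$ at $1-s$, so

$$\int_{\mathbb I}\gamma\le G(s)+G(1-s).$$

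We claim that $G'(t)\le G'(1-t)$ for $t\ge\frac12$. This is clear if $t\ge\lambda$. Otherwise, write

$$6\lambda^2G'(t)=\bigl(t(\lambda-t)\bigr)^2\Bigl(1+\frac{2\lambda}t\Bigr).$$

Neither factor decreases when $t$ is replaced by $1-t$; for the first one, use (3.4). This proves the claim. Thus $\int\gamma\le2G(\frac12)$, and (3.1) gives the upper bound $1+12G(\frac12)=H(\lambda)$.

For attainment, define

$$f_\lambda(x,y)=\max\bigl\{\min(x/2,\lambda x^2),\ \min(y,y^2/\lambda)\bigr\}\qquad(y\le\tfrac12),$$

and $f_\lambda(x,y)=1-f_\lambda(1-x,1-y)$ for $y>\frac12$. For $v\le\frac12$, the set $A_v$ is, up to a null set, the rectangle $(0,v/h)\times(0,h)$ with $h=h_{1/2}(v)$. It has area $v$, and $\gamma(v)=k(v,h)=g_{1/2}(v)$. By reflection, $f_\lambda$ is a monotone model with $\int\gamma=2G(\frac12)$. □

**Corollary 3.7.** *Define*

$$b(x)=\begin{cases}1-\frac45\left(\frac{5x}6\right)^{3/2},&0\le x\le\frac3{10},\\[1mm]\frac34+\frac3{80}(20-40x)^{2/3},&\frac3{10}\le x\le\frac{19}{40}.\end{cases}$$

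*A pair $(x,y)\in\mathbb I^2$ with $x\le19/40$ is attainable if and only if $y\le b(x)$. The convex hull of the attainable pairs is bounded by the axes, the graph of $b$, its mirror image in the diagonal, and the segment from $(\frac{19}{40},\frac{63}{80})$ to $(\frac{63}{80},\frac{19}{40})$.*

**Proof.** Let $(z_1,z_2)$ come from $f_\lambda$. The line $t\mapsto tz_1+z_2$ lies below the $C^1$ function $H$ and touches it at $\lambda$. Hence

$$(z_1,z_2)=\bigl(H'(\lambda),\,H(\lambda)-\lambda H'(\lambda)\bigr)$$

for $\lambda<1$, and also for $\lambda=1$ by continuity of the rectangles in $\lambda$. These points, together with the attainable point $(0,1)$, form the graph of $b$. The points below the graph are attainable by Section 2. Those above it are excluded by Theorem 3.6, with $\lambda$ chosen so that $H'(\lambda)=x$.

Finally, $b$ is concave with $b'(19/40)=-1$. The description of the convex hull follows from symmetry and the bound $x+y\le101/80$. □

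**Remark 3.8.** This leaves only the triangle $x,y>19/40$, $x+y\le101/80$, where we do not know the exact attainable set. Theorem 3.6 and an example in Section 4 show that the supremum of $\min(z_1,z_2)$ lies between $0.61728$ and $0.63125$.

When every source is weak, the attainable set is asymptotically the nonnegative part of a Euclidean ball. The upper bound below follows the method of the $2/\pi$ theorem [9].

**Theorem 3.9.** *Let $\kappa=3/(2\sqrt\pi)$. Every attainable vector satisfies*

$$\|z\|_2\le\kappa+4\|z\|_\infty.$$

*Conversely, for each $0<\kappa_0<\kappa$ there is $\delta>0$ such that, in every dimension, each $z\ge0$ with $\|z\|_2\le\kappa_0$ and $\|z\|_\infty\le\delta$ is attainable.*

**Proof.** Let $z\ne0$ be attainable, and put $a=z/\|z\|_2$. For fixed $v$, let $B_i$ be the indicator of $\{\mathbb P(V\le v\mid X_i)>v\}$, and let $S_v=\sum a_i(B_i-\mathbb EB_i)$. Since

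$$\mathbb E\bigl|\mathbb P(V\le v\mid X_i)-v\bigr|=2\operatorname{Cov}(B_i,1_{\{V\le v\}}),$$

we have

$$\|z\|_2=6\int_{\mathbb I}\mathbb E\bigl[S_v1_{\{V\le v\}}\bigr]\,dv,\qquad\sigma_v^2:=\operatorname{Var}S_v\le\tfrac14.\tag{3.5}$$

The summands of $S_v$ are bounded by $\|a\|_\infty$. On an extension of the probability space, Theorem 2.2 gives a standard normal $Z$ with $\mathbb E|S_v-\sigma_vZ|\le\|a\|_\infty$. As $S_v-\sigma_vZ$ is centered,

$$\mathbb E\bigl[S_v1_{\{V\le v\}}\bigr]\le\tfrac12\varphi(\Phi^{-1}(v))+\tfrac12\|a\|_\infty,$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Since $\int_{\mathbb R}\varphi^2=1/(2\sqrt\pi)$, we obtain $\|z\|_2\le\kappa+3\|z\|_\infty/\|z\|_2$. This proves the first assertion, because $3/\kappa<4$.

For the converse, fix $\kappa_1\in(\kappa_0,\kappa)$. Put $a=z/\kappa_1$ and $\eta^2=1-\|a\|_2^2$, so that $\eta$ is bounded away from zero. Take independent fair signs $\varepsilon_j$ as sources, and let $Y=\sum a_j\varepsilon_j+\eta Z$ with an independent standard normal $Z$.

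Suppose that $a_i>0$. Write $Y_i=Y-a_i\varepsilon_i$, and let $Y'$ be an independent copy of $Y$. By Fourier inversion,

$$\begin{aligned}\zeta_1(Y|\varepsilon_i)&\ge3\,\mathbb E[\varepsilon_iV]=\tfrac32\,\mathbb P(|Y'-Y_i|\le a_i)\\&=\frac{3a_i}{2\pi}\int_{\mathbb R}\frac{\sin2a_it}{2a_it}\,e^{-\eta^2t^2}\prod_{j\ne i}\cos^2(a_jt)\,dt.\end{aligned}$$

Along any sequence of dimensions, indices and vectors with $\|a\|_\infty\to0$, the integrand tends to $e^{-t^2}$ and is dominated by a fixed Gaussian function. The integral therefore tends to $\sqrt\pi$. Thus $\zeta_1(Y|\varepsilon_i)\ge\kappa_1a_i=z_i$ for all $i$ once $\|z\|_\infty$ is small enough, and $z$ is attainable. □

The first inequality in (1.1) needs only pairwise independence. Theorem 3.3 fails under that weaker assumption.

**Theorem 3.10.** *Over all $d$, all targets and all pairwise independent sources, the supremum of $\sum_i\zeta_1(Y|X_i)^2$ is $9\pi^2/64$.*

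**Proof.** Formula (3.5) remains valid. The Cauchy–Schwarz inequality then gives

$$\|z\|_2\le3\int_{\mathbb I}\sqrt{v(1-v)}\,dv=\frac{3\pi}8.$$

For the lower bound, fix $n\ge3$ and $0<\theta<1$. For $0<j<n$, let

$$v_j=j/n,\qquad c_j=\sqrt{v_j(1-v_j)},\qquad t_j=\sqrt{v_j/(1-v_j)}.$$

Let $\mu$ be the law on $\Sigma=\{-1,1\}^{n-1}$ of the symmetric Markov chain with fair marginals and $\mathbb E_\mu x_jx_{j+1}=t_j/t_{j+1}$. It has full support, and

$$\mathbb E_\mu[c_jx_j\,c_lx_l]=v_j(1-v_l)\qquad(j\le l).\tag{3.6}$$

For $x\in\Sigma$, let $\ell_x$ be the polygonal function with $\ell_x(v_j)=c_jx_j$ and $\ell_x(0)=\ell_x(1)=0$.

Let $V$ be uniform. By (3.6), the linear map sending $1_{\{V\le v_j\}}-v_j$ to $c_jx_j$ is an isometry into the centered functions in $L^2(\mu)$. Its adjoint is a contraction, which means that

$$\operatorname{Var}\Bigl(\sum_x\mu(x)u(x)\ell_x'(V)\Bigr)\le\operatorname{Var}_\mu u\qquad(u\in\mathbb R^\Sigma).\tag{3.7}$$

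We now use the standard device of constructing counts with the first two moments of a multinomial vector. Choose a random vector $M^0\in\mathbb Z^\Sigma$ with sum $d$, each coordinate of which is within one of its conditional mean

$$\mathbb E[M^0_x\mid V]=d\mu(x)+\theta\sqrt d\,\mu(x)\ell_x'(V).$$

To obtain it, add one independent uniform variable to all partial sums of these means, round down, and take differences.

By (3.7), the quadratic forms

$$Q_d(u)=\operatorname{Var}_\mu u-d^{-1}\operatorname{Var}\langle u,M^0\rangle$$

converge, as $d\to\infty$, to a form that is positive definite modulo constants. The forms $\langle u,m\rangle^2$, with $m$ an integer vector of sum zero, generate a dense convex subcone of the positive semidefinite forms modulo constants. This subcone therefore contains all the positive definite ones. Apply this to the vertices of a small simplex around the limit of $Q_d$. For large $d$, we get

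$$Q_d(u)=\sum_l\alpha_l(d)\langle u,m_l\rangle^2,$$

with finitely many fixed integer vectors $m_l$ of sum zero and bounded coefficients $\alpha_l(d)\ge0$.

Take symmetric variables $\xi_l\in\{0,\pm L\}$ with variances $d\alpha_l(d)$, where $L=O(\sqrt d)$ is an integer. Let them be independent of each other and of $(V,M^0)$. For large $d$, the vector $M=M^0+\sum\xi_lm_l$ is nonnegative. It has the mean and covariance of the multinomial distribution with parameters $d$ and $\mu$.

Let $(X_1,\dots,X_d)$ be a uniformly random arrangement of a list in which each $x$ occurs $M_x$ times. For $i\ne j$,

$$\mathbb P(X_i=x,X_j=y)=\frac{\mathbb E[M_x(M_y-1_{\{x=y\}})]}{d(d-1)}=\mu(x)\mu(y),$$

so the sources are pairwise independent. Moreover,

$$\mathbb P(V\le v\mid X_i=x)=v+\theta d^{-1/2}\ell_x(v).$$

Hence $\|z\|_2=3\theta\int_{\mathbb I}\mathbb E_\mu|\ell_x(v)|\,dv$. For fixed $v\in(0,1)$ and $j=\lfloor nv\rfloor$, (3.6) gives

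$$\mathbb E_\mu|\ell_x(v)|\ge\mathbb E_\mu[x_j\ell_x(v)]\longrightarrow\sqrt{v(1-v)}\qquad(n\to\infty).$$

Apply Fatou's lemma and let $\theta\to1$. □

We now turn to $r$ and the effect of leaving one source unobserved. The bound $\sum T_i\ge1$ in (1.1) is attained when a single source determines $Y$. It is far from sharp when every $T_i$ is small.

**Theorem 3.11.** *For mutually independent sources, let $\delta=\max_iT_i$. Then*

$$\sum_{i=1}^d\bigl(1-r(Y|X_{-i})\bigr)\ge\frac32\bigl(1-\delta^{1/3}\bigr).$$

*There are models with $\delta\to0$ in which the sum tends to $3/2$.*

**Proof.** By (1.1), $\delta>0$. Lemma 3.1 increases no $T_i$, so we may work in a monotone model with $T_i\le\delta$. We may also assume that $\sum T_i\le3/2$.

For $\eta>0$, define the odd nondecreasing function

$$\chi(t)=\operatorname{sgn}(t)\bigl(1-(1-|t|/\eta)_+^2\bigr).$$

Its derivative is Lipschitz, with $|\chi''|\le2/\eta^2$ a.e. Let $U'$ be an independent copy of $U$, and put $K=\chi(f(U)-f(U'))$. The density of $|f(U)-f(U')|$ is at most $2$, so $\mathbb E|K|\ge1-2\eta/3$.

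Let $\tau_i$ exchange $U_i$ and $U_i'$. Each $\tau_i$ preserves the law of $(U,U')$, and applying all of them changes $K$ to $-K$. The usual telescoping argument gives

$$2\,\mathbb E|K|\le\sum_i\mathbb E|K-K\circ\tau_i|.$$

By monotonicity, $|K-K\circ\tau_i|=\operatorname{sgn}(U_i-U_i')(K-K\circ\tau_i)$. Therefore,

$$1-\frac{2\eta}3\le\sum_i\mathbb E\bigl[\operatorname{sgn}(U_i-U_i')K\bigr].\tag{3.8}$$

Fix $i$, and put

$$D_u(v)=\mathbb P(V\le v\mid U_i=u)-v,\qquad\bar\chi(v)=\int_{\mathbb I}\chi(v-t)\,dt.$$

Write each conditional law of $V$ as the uniform law plus the signed measure with distribution function $D_u$. Expanding and integrating by parts twice gives

$$\begin{aligned}\mathbb E[K\mid U_i=u,U_i'=u']={}&\mathbb E[\bar\chi(V)\mid U_i=u]-\mathbb E[\bar\chi(V)\mid U_i=u']\\&-\iint\chi''(v-t)D_u(v)D_{u'}(t)\,dv\,dt.\end{aligned}$$

We have $\mathbb E[\operatorname{sgn}(U_i-U_i')\mid U_i]=2U_i-1$ and $0\le\bar\chi'\le2$. By Lemma 3.2, the contribution of the first two terms to (3.8) is

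$$4\operatorname{Cov}(U_i,\bar\chi(V))=4\int_{\mathbb I}\bar\chi'(v)\operatorname{Cov}(U_i,1_{\{V>v\}})\,dv\le\frac23T_i.$$

The same lemma gives $\mathbb E\int|D_{U_i}(v)|\,dv=z_i/3\le T_i/3$. Thus the last term contributes at most $2T_i^2/(9\eta^2)$. Since $\sum T_i^2\le3\delta/2$, inequality (3.8) yields

$$\sum_iT_i\ge\frac32-\eta-\frac{\delta}{2\eta^2}.$$

Choose $\eta=\delta^{1/3}$.

For sharpness, let $Y=\max_iU_i$. At the level $v=t^d$, the probability $\mathbb P(V\le v\mid U_{-i})$ equals $t$ with probability $t^{d-1}$, and it is zero otherwise. Hence

$$T_i=6\int_0^1t^d(1-t)\,d(t^d)=\frac3{2d+1}.\qquad\square$$

We can now compare the three measures when the number of sources grows.

**Corollary 3.12.** *Take suprema over all targets and all systems of $d$ mutually independent sources. As $d\to\infty$,*

$$\sup\min_i\zeta_1(Y|X_i)\sim\frac3{2\sqrt{\pi d}},\qquad1-\sup\min_ir(Y|X_{-i})\sim\frac3{2d},\qquad\sup\min_i\omega(X_i,Y)\to\frac1{\sqrt2}.$$

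**Proof.** If $z$ is attainable, so is the constant vector with entries $\min_iz_i$. The first statement thus follows from Theorem 3.9. The second follows from $d\delta\ge\frac32(1-\delta^{1/3})$ and the example $Y=\max_iU_i$.

For the third, (1.1) gives $\min_i\omega(X_i,Y)^2\le\frac12+\frac1{2d}$. If $Y$ is formed by interlacing the binary digits of uniform sources, then every $r(X_i|Y)$ equals one. In that case $\omega(X_i,Y)^2\ge\frac12$ for all $i$. □

## 4. Numerical study

### 4.1. Exact examples

The values in this subsection come from closed formulas. Let $d=2m-1$, let $Y$ be the median of $U_1,\dots,U_d$, and let $\beta$ be its density, which is that of the Beta$(m,m)$ distribution. The variable $\mathbb P(Y\le t\mid U_i)$ takes two values, with probabilities $t$ and $1-t$, and they differ by $\beta(t)/d$. Thus

$$z_i=\frac6d\int_0^1t(1-t)\beta(t)^2\,dt=\frac{6B(2m,2m)}{d\,B(m,m)^2},$$

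where $B$ is the beta function. By Stirling's formula, the median attains the constant of Theorem 3.9 in the limit. The maximum plays the same role for Theorem 3.11.

**Table 1.** Approach to the sharp constants.

| $d$ | 1 | 3 | 5 | 7 | $\infty$ |
|---|---|---|---|---|---|
| $z_i$ for the median | 1 | 18/35 | 30/77 | 140/429 | 0 |
| $\sqrt d\,z_i$ for the median | 1 | 0.891 | 0.871 | 0.863 | 0.846 |
| $\sum T_i$ for the maximum | 1 | 1.286 | 1.364 | 1.400 | 1.500 |

For the example in Remark 3.8, define a symmetric model by growing $A_v$ in three stages. For $v\le4/25$, use a square at the origin. For $4/25\le v\le16/25$, use

$$\bigl((0,t)\times(0,\tfrac25)\bigr)\cup\bigl((0,\tfrac25)\times(0,t)\bigr),\qquad t=\tfrac15+\tfrac54v.$$

For $v\ge16/25$, use the complement of a square at $(1,1)$. Integrating $|A_v\cap\{y>v\}|$ over the four intervals with endpoints $0,\frac4{25},\frac25,\frac{16}{25},1$ gives

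$$z_1=z_2=6(0.008704+0.0288+0.03168+0.033696)=0.61728.$$

### 4.2. Data sample

Table 2 compares the estimates of $\zeta_1$ in [11, Table 11] with Corollary 3.7. Temperature and humidity need not be independent, and the entries are estimates, so the comparison is only an illustration.

**Table 2.** Reported values of $\zeta_1$, and the largest humidity value compatible with the temperature value for independent sources.

| Target | Temperature, $x$ | Humidity | $b(x)$ |
|---|---|---|---|
| PM2.5 density | 0.16386 | 0.44264 | 0.960 |
| PM10 density | 0.16678 | 0.42667 | 0.959 |

Two independent sources do keep the smaller value of $\zeta_1$ below $0.632$, which supports the explanation in [11] in principle. A source as weak as temperature is in these data, however, would allow the other value to reach about $0.96$. The much smaller values reported for humidity are therefore not forced by the presence of this second source.
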